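# Limits of Reliable Policy Optimization in Inventory Networks: Worst-Case Hardness Even When a Linear Policy Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hindsight differentiable policy optimization (HDPO) trains an inventory policy by replaying recorded demand in a known, differentiable simulator. Its empirical record suggests that training is reliable once the architecture can represent an optimal policy. We prove worst-case lower bounds against this expectation.

We construct two-echelon networks with divisible stock, linear costs and nonstationary hidden-Markov demand, together with a policy class that is linear in its parameters. One member of the class is optimal from every state that any member can reach. It is the only stationary point of the training objective, and polynomially many demand traces identify a near-optimal member. Yet if learning parity with noise is hard, no polynomial-time method, with any architecture, does noticeably better than ignoring the data. The resulting cost is an arbitrarily large constant times the optimum.

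For statistical-query methods the lower bound is unconditional. It is $n^{\Omega(\sqrt T)}$ for $T$ periods and $n$ candidate rules per period, where $n\ge4T$ is a power of two. The order of the exponent is tight under a coverage condition that our instances meet.

We also consider known demand that is independent across periods. There it is PSPACE-hard to tell whether the optimal cost is $0$ or at least $3/4$. Unless PSPACE = MA, near-optimal policies of polynomial size need not exist.

## 1. Introduction

Optimal policies are known for only a few inventory networks. Alvo, Russo, Kanoria and Lee (2023) propose a general substitute: represent the policy by a neural network and train it by differentiating simulated cost along historical demand traces. On the benchmarks where the optimum can be computed or bounded, this method usually comes within one percent of it. They also prove that their graph neural network represents an optimal or asymptotically optimal policy in two stylized systems.

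**The Case for Reliability.** The familiar causes of hardness in reinforcement learning seem absent here. The dynamics are known. Demand is exogenous, so a single trace can be used to evaluate every policy. Stock is divisible and costs are linear, so there are no discrete choices. One may therefore hope for a general theorem behind the experiments.

**Two Obstacles to a Guarantee.** Such a theorem would have to settle two problems.

- **Problem 1: Optimization.** If the policy class contains an optimal policy, can a good policy be found efficiently from traces? To isolate the sequential difficulty, let the class be linear in its parameters. Require also that the policy remain optimal after earlier mistakes, so that backward induction applies. Each period, given the optimal continuation, is then a convex supervised learning problem.
- **Problem 2: Representation.** Does every inventory network have a near-optimal policy of polynomial size?

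Under standard complexity assumptions, both answers are negative.

### 1.1. Our Approach

We first show that a network of warehouses and stores can play a *routing game*, in which one spare unit is moved alternately by the planner and by chance. Dividing the unit gives the planner no advantage. We then build one game for each problem.

- **For Problem 1, we use a game that forgives mistakes.** A rare random event erases all earlier errors, which makes one simple rule optimal at every position. The outcome is fixed only after a long stretch without that event, which hides the rule from the learner.
- **For Problem 2, we use an interactive proof.** The spare unit carries the prover's current claim, and store inventories remember the verifier's coins.

### 1.2. Main Findings

1. **An optimal linear policy and a benign landscape do not make training tractable** (Theorem 1). Our networks have nonstationary hidden-Markov demand and optimal cost $\eta$, for any fixed $\eta\in(0,1/2)$. If learning parity with noise is hard, every efficient learner pays essentially $1/2$ or more.
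2. **The statistical-query complexity is $n^{\Theta(\sqrt T)}$** (Theorems 1 and 2). Here there are $n\ge4T$ candidate rules per period, $n$ is a power of two, one candidate sequence is optimal from all restart states, and the coverage constant is at most $n$.
3. **Small near-optimal policies need not exist unless PSPACE = MA** (Theorem 3). Here demand is known and independent across periods, though nonstationary and correlated across stores.

### 1.3. Summary of contributions

The main contribution is Theorem 1. To our knowledge, it is the first computational lower bound for inventory control that holds with hindsight data, divisible stock, and a linear class whose best member is optimal off its own trajectory. The learner may output any policy, so changing the architecture, optimizer or feasibility layer does not avoid the bound. The new ingredients are the network of Section 3 and the game of Section 4.1. All results concern constructed instances, and Section 6.1 discusses their scope.

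### 1.4. Further related literature

**Learning from exogenous traces.** Madeka et al. (2022) and Sinclair et al. (2023) exploit the fact that policies can be evaluated offline when inputs are exogenous. Helm et al. (2026) extend HDPO to interacting hard constraints. We show that statistical ease in this setting does not imply computational ease.

**Guarantees for policy gradients.** Bhandari and Russo (2024) rule out suboptimal stationary points in finite-horizon problems. They assume that the class contains an optimal policy, that the single-period problems are benign, and a coverage condition. Their convergence rates also use closure under policy improvement. Chen, Hu and Zhao (2024) obtain rates polynomial in the horizon for several operations models, using an additional inequality that links different periods. Theorem 1 shows that some further hypothesis is needed, whatever the algorithm.

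**Lower bounds in reinforcement learning.** Weisz, Amortila and Szepesvári (2021) and Kane et al. (2022) prove hardness when optimal value functions are linear. Their instances have exponentially many controlled states. We borrow from them the idea of making the late stages uninformative. Golowich, Moitra and Rohatgi (2024) use noisy parities to separate exploration from prediction, whereas our instances require no exploration.

Krishnamurthy, Li and Sekhari (2025) study error growth in policy search with resets. A preprint of Li (2026), which we cite from memory, obtains a square-root exponent for *sample* complexity in that model. Our sample complexity is polynomial. Our upper bound is a blocked form of the algorithm of Bagnell et al. (2003), and we claim no novelty for it.

**Parities.** The statistical-query argument is that of Kearns (1998). Shalev-Shwartz, Shamir and Shammah (2017) apply related reasoning to gradients, and Mossel and Roch (2005) embed noisy parities in hidden Markov models. A direct embedding does not give a rule that stays optimal after mistakes. Section 4.1 addresses that difficulty.

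**Complexity of stochastic control.** Single-item inventory control has a fully polynomial approximation scheme (Halman et al. 2009). Recent general methods are exponential in the state dimension (Leclère 2026) or in a power of the inverse accuracy (Cetin, Chen and Goldberg 2025). PSPACE-hardness is known with decision-dependent probabilities (Dyer and Stougie 2006) and for online matching of indivisible items (Papadimitriou et al. 2021). Theorem 3 uses neither feature. It rests on the protocol of Shamir (1992), in the form given by Shen (1992).

## 2. A Framework for Hindsight Policy Optimization

### 2.1. Inventory networks

We use the lost-demand model of Alvo et al. (2023). In each period $t=1,\dots,T$, the planner observes inventories, outstanding orders, past demand and forecasting information. The planner ships a nonnegative real quantity on each edge, and no warehouse may ship more than it holds. Demand then occurs. A shipment on an edge with lead time $L$ is on hand at its destination in period $t+L$.

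We call a network **basic** if it has the following features.

- The outside supplier serves warehouses, and warehouses serve stores.
- Warehouse-to-store lead times are $2$ or $3$.
- Supplier lead times are $T$, so only initial stock and initially outstanding orders can be used.
- Every demand is $0$ or $1$.
- Each lost unit costs $1$, and there are no other costs.

Let $J(\pi)$ be the expected total cost of a policy $\pi$, and let $J^*$ be its minimum over all nonanticipative policies. A **trace** is one realization of all demand and forecasting information. The state is understood to include the observed history.

### 2.2. Linear policy classes

Suppose period $t$ has feasible *candidate rules* $\pi_t^c$, indexed by $c$ in a set of size at most $n$. The associated **linear class** consists of the policies

$$\pi_{\theta,t}=\sum_c\theta_{t,c}\,\pi_t^c ,$$

where each $\theta_t$ is a probability vector. This is one linear layer on fixed features of the state, and its output is always feasible. A parameter $\theta$ is **stationary** if $J(\pi_\theta)$ has no negative directional derivative in a feasible direction.

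### 2.3. Models of training

A learner knows the network and the candidate rules, but not the law of the trace.

An **efficient learner** receives independent traces, runs in polynomial time, and outputs any policy computable in polynomial time. This includes HDPO with any polynomial-size architecture, polynomial precision and polynomially many steps.

A **statistical-query learner** adaptively chooses functions of a trace with values in $[-1,1]$. It receives their expectations up to an error of at most $\tau$, called the tolerance. Its computation is unrestricted. The model covers gradient methods that rely only on the accuracy of estimated expectations of bounded gradients.

For efficient learners we use the standard learning parity with noise assumption (Blum et al. 1993).

**Assumption LPN$_\eta$.** Let $\sigma\in\mathbb F_2^d$ be uniform. Consider independent samples $(v,\,v\cdot\sigma+e)$, with $v$ uniform and $e\sim\mathrm{Bernoulli}(\eta)$. No randomized $\mathrm{poly}(d)$-time algorithm distinguishes these from uniform samples with non-negligible advantage.

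## 3. Inventory Networks Can Play Routing Games

### 3.1. Routing games

A routing game has rounds $t=1,\dots,H$, finite position sets $P_1,\dots,P_{H+1}$, finite action sets $A_t$, and a starting position. Round $t$ proceeds as follows.

1. A *hint* $x_t$ is revealed.
2. The player, at position $s\in P_t$, chooses $a\in A_t$.
3. A *coin* $r_t$, which takes finitely many values, is revealed.
4. The player moves to $f_t(s,a,r_{j(t)})$, where the map $f_t$ and the index $j(t)\le t$ are fixed.

The player wins if the final position equals a random *label* $Y$. Hints, coins and label have an arbitrary joint law that the player does not affect. We assume that every nonconstant coin is read in some round.

Let $\mathcal F_t$ be generated by $x_1,\dots,x_t,r_1,\dots,r_{t-1}$. The optimal winning probabilities satisfy $V_{H+1}(s)=\mathbb P(Y=s\mid\mathcal F_{H+1})$ and

$$Q_t(s,a)=\mathbb E\big[V_{t+1}(f_t(s,a,r_{j(t)}))\mid\mathcal F_t\big],\qquad V_t(s)=\max_aQ_t(s,a).$$

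A *strategy* selects a distribution over actions as a function of the position and $\mathcal F_t$.

### 3.2. The network of a game

Set $T=H+4$. The hint $x_t$ is the forecasting information of period $t$. Call $g=(s,a)\in P_t\times A_t$ a *gate* of round $t$. Create the following locations for every round $t$, gate $g$ and possible value $r$ of the coin $r_{j(t)}$.

| Location | Supply | Demand |
|---|---|---|
| Gate store $u_g$ | Initially empty | $1$ in period $t+3$ |
| Signal store $z_{g,r}$ | One unit initially | $\mathbf 1\{r_{j(t)}\ne r\}$ in period $j(t)$, and $1$ in period $t+3$ |
| Warehouse $w_{g,r}$ | One outstanding unit, on hand in period $t+1$ | None |

The warehouse $w_{g,r}$ has *position* $f_t(s,a,r)\in P_{t+1}$. It has edges of lead time $2$ to $u_g$ and $z_{g,r}$.

Add one warehouse at the starting position, holding one unit in period $1$. For each $s\in P_{H+1}$, add an empty *terminal store* with demand $\mathbf 1\{Y=s\}$ in period $T$.

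Finally, add *forward edges* of lead time $3$. A warehouse at position $s\in P_t$ has one to each gate store $u_{(s,a)}$ of round $t$. If $t=H+1$, it has one to terminal store $s$ instead.

This is a basic network. The demand of period $j$ reveals $r_j$, so the planner's information in period $t\le H+1$ is $\mathcal F_t$. We call demand at gate and signal stores **contract demand**.

**Policy structure and intuition.** Call $w_{g,r}$ *active* if $r$ is the realized coin value. Every inactive warehouse is needed to refill its signal store. The active one is needed at the gate store, unless a spare unit has already been sent there. In that case its own unit becomes the spare, at the position chosen by the coin.

We use the following notation.

- $m_t(g)$ is the quantity sent on forward edges to gate $g$ of round $t$ in period $t$.
- The *spare stock* $b_{t+1}(s)$ is the sum of $m_t(g)$ over the gates whose active warehouse has position $s$. The vector $b_1$ is one unit at the starting position.
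- $D_t$ is the contract demand of round $t$ that is lost. We set $D_0=0$ and let $D_{H+1}$ be the terminal loss.

A reachable state in period $t\le H+1$ is **regular** if $\sum_sb_t(s)\le1$. Later decisions have no effect on cost, and we call all later states regular.

A strategy is *implemented* as follows. In period $t+1$, each inactive warehouse of round $t$ refills its signal store. The active warehouse of gate $g$ sends $1-m$ to $u_g$, where $m=\min\{m_t(g),1\}$. It divides the remaining $m$ among its forward edges according to the strategy. The starting warehouse divides its unit in the same way in period $1$.

**Proposition 1.** *The network of a routing game has the following properties.*

*(a) The implementation of an optimal strategy is optimal from every regular state. The implementation of any strategy loses no contract demand, and its cost is the probability that the strategy loses.*

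*(b) A policy that never loses contract demand visits only regular states.*

*(c) Suppose $P_{H+1}=\{0,1\}$. Simulating any policy $\pi$ on the hints and coins yields a number $h\in[-1,1]$ such that, under every law of the trace,*
$$J(\pi)\ge\tfrac12-\tfrac12\,\mathbb E[(-1)^Yh].$$

The proof is in Appendix A.

## 4. Training Can Be Hard When a Linear Policy Is Optimal

**Theorem 1.** *Fix $\eta\in[0,1/2)$. Let $K\ge3$, and let $n\ge4K^2$ be a power of two. In time $\mathrm{poly}(n)$ one can construct a basic network with $T=K^2+5$ periods and $O(Tn^3)$ locations, and a linear class with at most $n$ candidates per period. There is a family of trace laws $\mathbb P_\sigma$, $\sigma\in\mathbb F_n^K$, each with the following properties.*

*(i) The optimal cost is $J^*=\eta$, and a policy that ignores the data costs $1/2$. Members of the class visit only regular states, and one member $\pi_{\theta^*}$ is optimal from every regular state.*

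*(ii) On every trace, the cost of $\pi_\theta$ lies in $[0,1]$ and is affine in each $\theta_t$. The only stationary parameter is $\theta^*$.*

*(iii) Exhaustive search on $O(\varepsilon^{-2}T\log n)$ traces finds an $\varepsilon$-optimal member with probability at least $0.99$.*

*Nevertheless, the following hold when $\sigma$ is uniformly random.*

*(iv) There is a valid way of answering queries with tolerance $\tau=n^{-K/4}$ under which every learner making at most $n^{K/4}$ queries outputs a policy of cost at least $(1-\tau)/2$, with probability at least $1-4n^{-K/4}$.*

*(v) Suppose $\eta>0$ and LPN$_\eta$ holds, and take the smallest admissible $n$. For every efficient learner, every constant $c>0$ and all large $K$, the probability of outputting a policy of cost at most $1/2-T^{-c}$ is less than $T^{-c}$.*

By (ii), the pathwise derivative toward any candidate in any period lies in $[-1,1]$. Exploding gradients and bad local minima therefore play no part in the failure.

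### 4.1. The hard instance

Let $\mathbb F=\mathbb F_n$, and let $\operatorname{Tr}:\mathbb F\to\mathbb F_2$ be the field trace, a nonzero $\mathbb F_2$-linear map. Extend the secret $\sigma=(\sigma_1,\dots,\sigma_K)$ periodically by $\sigma_{t+K}=\sigma_t$.

**Example 1.** The game has $H=K^2+1$ rounds, and $j(t)=t$ throughout. It starts at position $0$.

In rounds $t\le K^2$, positions and actions lie in $\mathbb F$. The hints are independent and uniform on $\mathbb F$, and are independent of the coins. The coins are governed by a *run length* $\ell_t$, with $\ell_0=0$.

- If $\ell_{t-1}<K$, the round is *live*. The coin $r_t$ is $0$ with probability $2/n$, and is otherwise uniform on $\mathbb F\setminus\{0\}$. Set $\ell_t=1$ if $r_t=0$, and $\ell_t=\ell_{t-1}+1$ otherwise.
- If $\ell_{t-1}=K$, the round is *frozen*. Set $r_t=\bot$ and $\ell_t=K$.

The moves are

$$f_t(s,a,r)=rs+a\quad(r\in\mathbb F),\qquad f_t(s,a,\bot)=s .$$

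Define the *target* by $Z_1=0$ and $Z_{t+1}=f_t(Z_t,\sigma_tx_t,r_t)$.

Round $H$ has a single action. Its coin $\rho$ is independent and uniform on $\mathbb F\setminus\{0\}$, and the player moves from $s$ to $\operatorname{Tr}(\rho s)$. The label is

$$Y=\operatorname{Tr}(\rho Z_H)+e,$$

where $e\sim\mathrm{Bernoulli}(\eta)$ is independent of everything else.

For $t\le K^2$ and $c\in\mathbb F$, the candidate $\pi_t^c$ implements the action $cx_t$ at every position. The remaining periods have a single candidate. ∎

The trace is emitted by a time-dependent hidden Markov chain with polynomially many states, since the chain need only track the run length and the target. Under each candidate, a warehouse uses only the current hint, its own stock and the state of its adjacent stores.

**Why both zero coins and freezing are needed.** Suppose the coins were never zero. A player who is off target would then do better to disobey the rule $a=\sigma_tx_t$, because only a second error can cancel the first. A zero coin erases earlier errors and leaves only the current one, which makes obedience optimal again.

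However, a zero coin shortly before the end would make $Y$ depend on only a few entries of $\sigma$, and those could be learned. Freezing ensures that $Y$ depends on all $K$ entries, except with probability at most $n^{-K/2}$. This takes $K$ attempts of length $K$, which explains the horizon $K^2$.

Theorem 1 is proved in Appendix B.

### 4.2. The order of the exponent is tight

Consider any control problem with known dynamics and costs, driven by an exogenous trace, with at most $n$ candidate rules per period. Divide its $T$ periods into $B=\lceil T/k\rceil$ blocks of length at most $k=\lceil\sqrt T\rceil$.

At the start of block $i$, a known randomized *restart rule* selects a state using the history observed so far. Let $\nu_i$ be the joint law of this state and the history, with $\nu_1$ the true initial law.

**Theorem 2.** *Assume the following.*

- *Every candidate sequence has total cost in $[0,1]$ from every restart state.*
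- *One candidate sequence $\pi^*$ is optimal from every restart state.*
- *For some $C\ge1$ and each $i<B$, running $\pi^*$ through block $i$ from $\nu_i$ gives a law that is at most $C\nu_{i+1}$.*

*Then $Bn^k$ statistical queries of tolerance $\varepsilon/(2BC^B)$ suffice to find an $\varepsilon$-optimal policy.*

The proof is in Appendix C. The game of Example 1 meets these assumptions with $C=n$: restart at a uniformly random position. By Proposition 1, solving the game solves its network.

Measure complexity by the larger of the number of queries and the inverse tolerance. Take $\varepsilon=1/4$, $C\le n$, and $n\ge4T$ a power of two. Theorem 1 with $\eta=0$ and Theorem 2 then give worst-case complexity $n^{\Theta(\sqrt T)}$.

## 5. Small Near-Optimal Policies Need Not Exist

We now remove the need to learn. A policy has *size $S$* if a Boolean circuit of size $S$ computes its shipments from the period, the demand history and random bits. Polynomial-size neural policies evaluated with polynomial precision have polynomial size in this sense. MA is the analogue of NP with a randomized verifier, and it is widely believed to differ from PSPACE.

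**Theorem 3.** *Consider basic networks without forecasting information. Suppose the demand vectors are independent across periods, and each is uniform on an explicit list that may depend on the period.*

*(i) It is PSPACE-hard to distinguish $J^*=0$ from $J^*\ge3/4$.*

*(ii) Unless PSPACE = MA, the following holds for every polynomial $p$. There are such instances, of arbitrarily large description length $N$, on which $J^*=0$ but every policy of size at most $p(N)$ costs more than $1/2$.*

The proof is in Appendix D.

## 6. Conclusion

### 6.1. Discussion on main assumptions

**Worst-case instances.** Our networks are engineered, their demand is nonstationary, and their supply is fixed in advance. The results do not conflict with the experiments of Alvo et al. (2023). They show that the structural properties behind HDPO, even with an exact representation of the optimum, do not suffice to guarantee such outcomes.

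**The scale of the gap.** The gap is large relative to the optimal cost, but it is an inverse-polynomial fraction of total demand. We do not rule out guarantees whose error is a fixed fraction of total demand.

**Regular states.** Theorem 1 leaves out states that can be reached only by giving up contract demand. Remark 1 in Appendix A extends optimality to every reachable state, at the price of exponentially large quantities. In the game itself, the rule is optimal at every position and after every history.

**Hindsight data.** Theorem 1 relies on the learner seeing only independent traces. A learner who could choose the hints and coins before sampling the label could recover each bit of $\sigma$ by majority vote. Theorem 3 concerns different instances. We do not prove hardness when the demand law is known and a small optimal policy exists.

### 6.2. Summary and Outlook

Under standard assumptions, a policy class can be linear, contain a policy that is optimal after mistakes, have one stationary point, and still resist efficient training. A positive theory of HDPO must therefore use more structure, such as closure under policy improvement or restrictions on the demand process. Whether either obstacle persists with stationary demand that is independent across stores is left open here.

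## Outline of the appendix

Appendix A relates a game to its network. Appendices B, C and D prove Theorems 1, 2 and 3, respectively.

## A. Proof of Proposition 1

We condition on any internal randomness of the policy. A warehouse's stock can meet demand only if it is shipped in the period in which it first becomes available. Let $o_t(s)$ be the total quantity sent on forward edges in period $t$ by warehouses at position $s\in P_t$. We use one lemma, which is proved at the end of this appendix.

**Lemma 1.** *For every policy, trace, period $t\le H+1$ and function $\psi:P_t\to[0,1]$,*
$$\sum_s\psi(s)o_t(s)\le\sum_s\psi(s)b_t(s)+D_{t-1}.$$

### A.1. Converse bound

Let $\Phi_t=\sum_sV_t(s)b_t(s)$. For $t\le H$, the shipments $m_t$ are $\mathcal F_t$-measurable. Lemma 1 therefore gives

$$\mathbb E[\Phi_{t+1}\mid\mathcal F_t]=\sum_gm_t(g)Q_t(g)\le\sum_sV_t(s)o_t(s)\le\Phi_t+D_{t-1}.$$

Terminal sales are at most $o_{H+1}(Y)$, so

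$$\mathbb E[D_{H+1}\mid\mathcal F_{H+1}]\ge1-\sum_sV_{H+1}(s)o_{H+1}(s)\ge1-\Phi_{H+1}-D_H .$$

Chaining these inequalities shows that, from every reachable state in period $t$,

$$\mathbb E[D_{t-1}+\dots+D_{H+1}\mid\mathcal F_t]\ge1-\Phi_t. \tag{1}$$

The other losses $D_1,\dots,D_{t-2}$ are already determined by shipments made before period $t$.

### A.2. Achievability

Implement a strategy from a regular state in period $t$. No gate store has received more than one forward unit, so all the spare stock is passed on. Its total is preserved, every later state is regular, and $D_{t-1}=\dots=D_H=0$.

On each trace, the vector $b$ evolves as the distribution of the player's position. The terminal loss is $1-b_{H+1}(Y)$. Its conditional expectation is

$$1-\sum_sb_t(s)\,\mathbb P(\text{the strategy wins from }s\mid\mathcal F_t).$$

For an optimal strategy this equals the lower bound (1), which proves (a).

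### A.3. Parts (b) and (c)

We have $\sum_sb_{t+1}(s)=\sum_so_t(s)$. Applying Lemma 1 with $\psi=1$ and inducting gives

$$\sum_so_t(s)\le1+D_1+\dots+D_{t-1}.$$

This proves (b).

For (c), put $D=D_1+\dots+D_H$ and $S=o_{H+1}(0)+o_{H+1}(1)$, so that $S\le1+D$. Define

$$\alpha_y=\frac{o_{H+1}(y)}{\max\{1,S\}},\qquad h=\alpha_0-\alpha_1 .$$

Then $o_{H+1}(Y)\le\alpha_Y+(S-1)^+\le\alpha_Y+D$, and $\alpha_0+\alpha_1\le1$. The total loss is therefore at least

$$D+1-o_{H+1}(Y)\ge1-\alpha_Y\ge\tfrac12-\tfrac12(-1)^Yh .$$

The number $h$ is determined before the label is observed. Taking expectations proves (c). ∎

**Proof of Lemma 1.** The case $t=1$ is immediate. Otherwise, fix a gate $g$ of round $t-1$, and let $r^*$ be the realized value of the coin it reads. In period $t$, suppose $w_{g,r}$ sends $\phi_r$ on forward edges and $\lambda_r$ to $u_g$. Let $d$ be the loss at $u_g$, and let $d_r$ be the loss at $z_{g,r}$.

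For $r\ne r^*$, the signal store needs a full unit, and its only warehouse holds one unit. Hence $\phi_r+\lambda_r\le d_r$. At the gate store, $d\ge1-m_{t-1}(g)-\sum_r\lambda_r$. Consequently,

$$\phi_{r^*}\le1-\lambda_{r^*}\le m_{t-1}(g)+d+\sum_{r\ne r^*}\lambda_r .$$

Write $\psi_r\in[0,1]$ for the value of $\psi$ at the position of $w_{g,r}$. Then

$$\sum_r\psi_r\phi_r\le\psi_{r^*}m_{t-1}(g)+d+\sum_{r\ne r^*}(\lambda_r+\phi_r)\le\psi_{r^*}m_{t-1}(g)+d+\sum_{r\ne r^*}d_r .$$

Summing over $g$ proves the lemma. ∎

**Remark 1 (all reachable states).** Multiply the stocks and demands of round $t$ by $M_t$, and the terminal demand by $M_{H+1}$. Here $M_1=1$, and $M_{t+1}$ is the total stock of the rescaled warehouses of round $t$. Implement strategies with $M_t$ in place of $1$.

Forward shipments can now never exceed the demand of a gate store, or the amount $M_{H+1}$ at a terminal store. Lemma 1 is unchanged, and the argument of A.2 applies from every reachable state. All the cost formulas increase by the constant $M_{H+1}-1$.

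## B. Proof of Theorem 1

### B.1. Proof overview

We use the network of Example 1. It has $T=K^2+5$ periods and $O(n^3)$ locations per round. Neither the network nor the candidates depend on $\sigma$.

Write a trace as $(\omega,Y)$, where $\omega$ lists the hints and coins. The law of $\omega$ does not depend on $\sigma$. Let $E$ be the event $\{\ell_{K^2}=K\}$. We use two lemmas, which are proved in B.3.

**Lemma 2.** *In every live round $t$, at every position and after every history, $\sigma_tx_t$ is the unique optimal action. In frozen rounds all actions are optimal. The value of the game is $1-\eta$.*

**Lemma 3.** *There is a vector $v=v(\omega)\in\mathbb F^K$, not depending on $\sigma$, such that*
$$Y=\operatorname{Tr}\Big(\sum_{i=1}^Kv_i\sigma_i\Big)+e .$$
*On $E$, we have $v_i=\gamma_ix_{t_i}$, where the distinct rounds $t_i$ and the nonzero elements $\gamma_i$ are efficiently computable from the coins. In particular, given the coins, $v$ is uniform on $\mathbb F^K$ whenever $E$ occurs. Moreover, $\mathbb P(E^c)\le n^{-K/2}$.*

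### B.2. Proof of the theorem

**Part (i).** The policy $\pi_\theta$ implements the strategy that plays $cx_t$ with probability $\theta_{t,c}$. By Proposition 1(a) and (b), it visits only regular states.

Let $\theta_t^*$ put all its weight on $\sigma_t$. Lemma 2 and Proposition 1(a) show that $\pi_{\theta^*}$ is optimal from every regular state and has cost $\eta$.

Now choose all actions uniformly at random. Given the trace, the position entering round $H$ is uniform, so the final position is a fair bit. The implementation of this strategy costs $1/2$.

**Part (ii).** On a fixed trace, $b_{t+1}$ is obtained from $b_t$ by a stochastic matrix that is affine in $\theta_t$. The cost $1-b_{H+1}(Y)$ therefore lies in $[0,1]$ and is affine in each $\theta_t$.

Suppose $\theta\ne\theta^*$, and let $t$ be the last round with $\theta_t\ne\theta_t^*$. Since play after round $t$ is optimal, replacing $\theta_t$ by $\theta_t^*$ lowers the expected cost by

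$$\sum_c\theta_{t,c}\;\mathbb E\sum_sb_t(s)\big[V_t(s)-Q_t(s,cx_t)\big].$$

With positive probability all earlier coins are zero and $x_t\ne0$. Round $t$ is then live, and $cx_t\ne\sigma_tx_t$ for every $c\ne\sigma_t$. By Lemma 2, the displayed quantity is positive.

Because the cost is affine in $\theta_t$, the derivative in this feasible direction is negative. Thus $\theta$ is not stationary. The minimizer $\theta^*$ is stationary.

**Part (iii).** The class has $n^{K^2}$ vertices, and one of them is optimal. Their costs lie in $[0,1]$. Apply Hoeffding's inequality and a union bound, and choose the vertex of least empirical cost.

**Part (iv).** Let $\mathbb P_{\rm null}$ be the law under which $Y$ is a fair bit independent of $\omega$. For a function $\varphi(\omega)\in[-1,1]$, define

$$\hat\varphi(\sigma)=\mathbb E\big[\varphi(\omega)(-1)^{\operatorname{Tr}(\sum_iv_i\sigma_i)}\big].$$

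Let $\omega'$ be an independent copy of $\omega$, with vector $v'$. Orthogonality of characters gives

$$n^{-K}\sum_\sigma\hat\varphi(\sigma)^2=\mathbb E\big[\varphi(\omega)\varphi(\omega')\mathbf 1\{v=v'\}\big]\le n^{-K}+\mathbb P(E^c)^2\le2n^{-K}.$$

The first inequality holds because, when either copy is in $E$, its vector is uniform. By Markov's inequality,

$$|\hat\varphi(\sigma)|>\tau\ \text{ for at most a fraction }2n^{-K/2}\text{ of all }\sigma. \tag{2}$$

For a query $F(\omega,Y)$, put $\varphi=(F(\cdot,0)-F(\cdot,1))/2$. Then

$$\mathbb E_\sigma F-\mathbb E_{\rm null}F=(1-2\eta)\hat\varphi(\sigma).$$

Answer with $\mathbb E_{\rm null}F$ whenever this is within tolerance, and with $\mathbb E_\sigma F$ otherwise.

Fix the learner's randomness, and consider its run on null answers. This run determines at most $n^{K/4}$ queries and one output policy. Let $h$ be that policy's function from Proposition 1(c), averaged over the policy's own randomness.

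Apply (2) to the queries and to $h$. Outside a fraction $4n^{-K/4}$ of the secrets, all the null answers are valid and $|\hat h(\sigma)|\le\tau$. For each such secret the learner outputs that same policy, whose cost is at least

$$\tfrac12-\tfrac12(1-2\eta)\hat h(\sigma)\ge\tfrac12(1-\tau).$$

**Part (v).** Let $d=K\log_2n$. Express the $v_i$ in a basis of $\mathbb F$ over $\mathbb F_2$, and the $\sigma_i$ in its trace-dual basis. Then $\operatorname{Tr}(\sum_iv_i\sigma_i)$ is the ordinary inner product on $\mathbb F_2^d$. The network has size polynomial in $d$.

Convert a sample $(v,y)$ into a trace as follows. First draw the coins.

- If $E$ occurs, set $x_{t_i}=v_i/\gamma_i$, draw the other hints uniformly, and set $Y=y$.
- Otherwise, draw all hints and the label uniformly.

Uniform samples give exactly $\mathbb P_{\rm null}$. By Lemma 3, noisy parity samples give a law within total variation distance $n^{-K/2}=2^{-d/2}$ of $\mathbb P_\sigma$. This error remains negligible over polynomially many traces.

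Run the learner on converted traces. Simulate its output policy on $\lceil T^{2c+1}\rceil$ further converted traces. Accept if the average of $(-1)^Yh$ is at least $T^{-c}$.

Under $\mathbb P_{\rm null}$ the mean is zero, so Hoeffding's inequality makes acceptance negligible. Under $\mathbb P_\sigma$, a policy of cost at most $1/2-T^{-c}$ has mean at least $2T^{-c}$, by Proposition 1(c). It is accepted except with negligible probability.

A learner that succeeds with probability at least $T^{-c}$ for infinitely many $K$ would therefore contradict LPN$_\eta$. ∎

### B.3. Proofs of the lemmas

**Proof of Lemma 2.** Put $p=2/n$ and $\kappa=(1-2\eta)\frac{n}{2(n-1)}>0$. Define

$$\Delta_t=\mathbb P(\text{none of }r_t,\dots,r_{K^2}\text{ equals }0\mid\mathcal F_t),\qquad\Delta_H=1 .$$

This depends only on $t$ and $\ell_{t-1}$. The game freezes after at most $K$ further nonzero coins, so

$$1\ge\Delta_t\ge(1-p)^K\ge1-2K/n\ge\tfrac12 . \tag{3}$$

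We show by backward induction that, for $t\le H$,

$$V_t(s)=1-\eta-\kappa\,\Delta_t\,\mathbf 1\{s\ne Z_t\}. \tag{4}$$

In round $H$, position $Z_H$ wins with probability $1-\eta$. If $s\ne Z_H$, then $\rho(s-Z_H)$ is uniform on the nonzero elements, of which $n/2$ have trace $1$. This gives (4) for $t=H$.

In a frozen round, the position, the target and $\Delta$ do not change. Thus (4) carries over, and all actions are equivalent.

In a live round, let $\delta=s-Z_t$ and $\xi=a-\sigma_tx_t$. After the move, the position differs from the target by $r_t\delta+\xi$. By the induction hypothesis, the player seeks to minimize

$$G(\xi)=\mathbb E\big[\Delta_{t+1}\mathbf 1\{r_t\delta+\xi\ne0\}\mid\mathcal F_t\big].$$

If $\delta=0$, then $G(0)=0$, while $G(\xi)\ge1/2$ for $\xi\ne0$ by (3).

Suppose $\delta\ne0$. Let $\Delta^0$ and $\Delta^+$ be the values of $\Delta_{t+1}$ after a zero and a nonzero coin, respectively. With $\xi=0$, the error disappears exactly when the coin is zero. Hence

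$$G(0)=(1-p)\Delta^+=\Delta_t .$$

With $\xi\ne0$, the error disappears for exactly one coin value, and that value is nonzero. Using (3),

$$G(\xi)-G(0)=p\Delta^0-\frac{1-p}{n-1}\Delta^+\ge\frac1n-\frac{n-2}{n(n-1)}=\frac1{n(n-1)}>0 .$$

In both cases $\xi=0$ is the unique minimizer, and (4) follows. The game starts on target, so its value is $1-\eta$. ∎

**Proof of Lemma 3.** Let $t'$ be the last live round, and put $\ell=\ell_{t'}$. The final run consists of rounds $t'-\ell+1,\dots,t'$. It begins either at round $1$, where $Z_1=0$, or at a zero coin. All its later coins are nonzero. Unrolling the recursion gives

$$\rho Z_H=\sum_{t=t'-\ell+1}^{t'}\Big(\rho\prod_{u=t+1}^{t'}r_u\Big)x_t\,\sigma_t ,$$

and every coefficient in parentheses is nonzero. Since $\ell\le K$, these rounds have distinct residues modulo $K$. This defines $v$, with $v_i=0$ for any missing residue. On $E$ we have $\ell=K$, so every residue occurs exactly once.

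Finally, divide the first $K^2$ rounds into $K$ blocks of length $K$. If some block contains no zero coin, the run length has reached $K$ by the end of that block. Given the past, a block contains a zero coin with probability at most $2K/n$. Since $n\ge4K^2$,

$$\mathbb P(E^c)\le(2K/n)^K\le n^{-K/2}.\qquad∎$$

## C. Proof of Theorem 2

Put $\tau=\varepsilon/(2BC^B)$, and choose the blocks of a policy $\hat\pi$ from last to first. At block $i$, consider each of the at most $n^k$ candidate sequences for that block. Query its expected total cost from $\nu_i$, followed by the blocks already chosen. This is the expectation of a known $[0,1]$-valued function of the trace. Keep a sequence with the smallest answer.

Let $\Gamma_i$ be the expected cost-to-go of $\hat\pi$ minus that of $\pi^*$, as a function of the state and history at the start of block $i$. It is nonnegative $\nu_i$-almost surely. Put $e_i=\mathbb E_{\nu_i}\Gamma_i$ and $e_{B+1}=0$.

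One of the sequences considered is block $i$ of $\pi^*$. Its excess cost is the expectation of $\Gamma_{i+1}$ under the law that it produces. That law is at most $C\nu_{i+1}$, so the excess is at most $Ce_{i+1}$. The selected sequence costs at most $2\tau$ more. Therefore

$$e_i\le2\tau+Ce_{i+1},\qquad\text{and so}\qquad e_1\le2\tau BC^{B-1}\le\varepsilon .\qquad∎$$

## D. Proof of Theorem 3

### D.1. The interactive proof

Deciding the truth of a quantified Boolean formula with clauses of at most three literals is PSPACE-complete (Stockmeyer and Meyer 1973). We may assume that each variable occurs at most three times. To arrange this, replace its occurrences by fresh, innermost existential variables, and tie them to the original by a cycle of implications.

Let the variables be $y_1,\dots,y_m$. Put $R=m+m(m+1)/2$, and choose a prime $q\in[12R,24R]$. Over $\mathbb F_q$, define

$$W=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals }l}(1-l)\Big),$$

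where the negation of $y_i$ is read as $1-y_i$. For a polynomial $U$, write $U_0$ and $U_1$ for its restrictions to $y_i=0$ and $y_i=1$. Following Shen (1992), define

$$\forall_iU=U_0U_1,\qquad\exists_iU=1-(1-U_0)(1-U_1),\qquad\Lambda_iU=(1-y_i)U_0+y_iU_1 .$$

Let $\mathsf Q_i$ be the quantifier on $y_i$. The expression

$$\mathsf Q_1\Lambda_1\;\mathsf Q_2\Lambda_1\Lambda_2\;\cdots\;\mathsf Q_m\Lambda_1\cdots\Lambda_m\,W$$

has $R$ operators. It equals $1$ if the formula is true and $0$ otherwise. Every intermediate polynomial has degree at most three in each variable.

The verifier starts with the claim that the expression equals $1$, and removes the operators from left to right. For an operator on $y_i$, the protocol has three steps.

1. The prover names a univariate polynomial $U$ of degree at most three.
2. The verifier applies the operator to $U$ and rejects unless the result equals the current claim. For $\Lambda_i$, this uses the value currently assigned to $y_i$.
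3. The verifier assigns a fresh uniform value $r$ to $y_i$, and makes $U(r)$ the new claim.

At the end, the verifier accepts if the claim equals $W$ at the current assignment.

For a true formula, the prover always wins by naming the correct polynomials. A false claim can pass Step 2 only with an incorrect polynomial, which agrees with the correct one at no more than three points. A false formula is therefore accepted with probability at most $3R/q\le1/4$.

### D.2. The protocol is a routing game

Use two rounds per operator. In the first, the position is the current claim and the action is $U$. The move reads the earlier coin currently assigned to $y_i$, if it is needed. It leads to position $U$ if Step 2 passes, and to an absorbing position *reject* otherwise. In the second round there is one action. A fresh uniform coin $r$ is read, and the position becomes $U(r)$.

The final evaluation of $W$ uses one round per literal, each reading one earlier coin. The position stores the claim, the product over completed clauses, and the partial product for the current clause. The last move leads to *accept* or *reject*.

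All other coins and all hints are constant. The label is always *accept*.

The game has polynomially many rounds, each with $O(q^4)$ positions and actions. Its network can therefore be built in polynomial time. The demand vector of period $j$ depends only on $r_j$, and it is deterministic for $j>H$. The demand vectors are thus independent across periods and uniform on explicit lists.

By Proposition 1(a), $J^*=0$ for true formulas and $J^*\ge3/4$ for false ones. This proves (i).

### D.3. Policy size

Suppose (ii) fails for a polynomial $p$. Then all but finitely many instances with $J^*=0$ have a policy of size at most $p(N)$ and cost at most $1/2$. Use its circuit as a certificate that the formula is true.

The verifier simulates the circuit, treating any infeasible output as shipping nothing. The loss on a trace is polynomially bounded. Polynomially many simulations therefore estimate the cost to within less than $1/8$, with probability at least $2/3$. The verifier accepts if the estimate is below $5/8$.

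For a false formula, every circuit has cost at least $3/4$. The finitely many exceptional instances can be built into the verifier. Hence PSPACE $\subseteq$ MA, and the reverse inclusion always holds. ∎
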